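\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newtheorem{Lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{Two-phase resampling in finite populations is\\
Efron's bootstrap with one rejection step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference on superpopulation parameters can be carried out by generating a
multinomial pseudo-population and sampling from it with probabilities
proportional to size. We identify the law of the whole resample so obtained.
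Under rejective, Sampford and Pareto resampling it is, up to $O(b/\sqrt n)$ in
total variation, the law of Efron's resample accepted with an explicit Gaussian
probability. Here $n$ is the sample size and $b$, which stays away from $1$,
bounds the inclusion probabilities. The bound is uniform over data sets and
population sizes. It follows from a representation, with error of optimal order,
of the joint law of the sampled values: they are i.i.d.\ from the size-biased
law, except that one sum has too small a variance. We deduce the exact asymptotic
distance from independence, and a two-way transfer of bootstrap consistency for
arbitrary statistics. If no inclusion probability exceeds $1/2$, omitting even
the rejection step changes no resampling probability by more than $0.022$ in the
limit.
\end{abstract}

\section{Introduction}\label{s1}

Analytic inference from a survey has to account for two random mechanisms: a
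superpopulation generates the finite population, and a design selects the sample.
When the selection is without replacement and with probabilities proportional to
size ($\pi$ps), the sampled values are dependent, and the theory of Efron's
bootstrap \cite{efron} does not apply to them.

Conti and Di Iorio \cite{cd} deal with this by imitating both mechanisms. They
draw a pseudo-population of $N$ independent units from the H\'ajek estimate of
the superpopulation, a device that goes back to \cite{sp}. They then draw a
$\pi$ps resample from it by a high entropy design. They prove that this two-phase
scheme is consistent for Hadamard-differentiable functionals of the distribution
function. Descriptive inference is treated in \cite{cmma}, and second-order
accuracy for means under Poisson, simple random and with-replacement sampling in
\cite{wpk}. Ways of resampling without building the pseudo-population are
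discussed in \cite{rm}.

These results concern particular statistics. We ask instead about the resample
itself: \emph{what is its law, and how does it differ from Efron's?} The question
is suggested by the scheme. The first phase favours a unit in inverse proportion
to its size, and the second in direct proportion to it. Unit by unit, the two
phases cancel. What remains is the dependence created by a sampling fraction
$f=n/N$ that need not be small.

We show that this dependence is one-dimensional. Draw an ordinary bootstrap
sample, and accept it with a probability that is a Gaussian function of the sum
of its inclusion probabilities. The outcome has the law of the two-phase
resample, up to $O(n^{-1/2})$ in total variation.

The same description holds for the original sample, and there it bears on an
older problem. Pfeffermann, Krieger and Rinott \cite{pkr} showed that the sampled
values become independent when $N\to\infty$ with $n$ fixed. For growing $n$ there
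are Glivenko--Cantelli theorems \cite{bbc} and functional central limit theorems
\cite{blr,cd,pas}. It is also known that variance formulas for independent
sampling are often appropriate for superpopulation parameters \cite{kg}, and the
weighted bootstrap of \cite{dbp} reproduces such a formula. Chiba and Morikawa
\cite{cm} prove that dependent designs have the same efficiency theory as Poisson
sampling when the design variables are observed on the whole population. In their
setting the design cancels from the likelihood ratios. None of these works gives
the joint law of a sample of growing size.

We find that the total variation distance of this law from the i.i.d.\ one is
asymptotically the distance between $N(0,1)$ and $N(0,1-\rho)$, with an explicit
$\rho$. A limit of this form was found by Diaconis and Freedman \cite{df} for a
fraction $\rho$ of an i.i.d.\ sequence conditioned on its sum. Here nothing is
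conditioned on the sum of the sizes, and $\rho$ is of order $f^2$ rather than
$f$.

Section \ref{s2} contains the assumptions. The sample is studied in Section
\ref{s3} and the resample in Section \ref{s4}. Section \ref{s5} gives the
resulting algorithm, and Section \ref{s6} three applications. Proofs are
collected in the Appendix.

\section{Assumptions and notation}\label{s2}

We write $\|P_1-P_2\|=\sup_A|P_1(A)-P_2(A)|$ for the total variation distance. A
number $b_0<1$ is fixed throughout. Unless otherwise stated, the positive
constants $C$, $c$, and those implied by $O(\cdot)$, depend on $b_0$ only.

\begin{itemize}
\item[H1.] The population values $Z_i=(Y_i,X_i)$, $i=1,\dots,N$, are i.i.d.\ with
law $\MP$, which may depend on $N$. The variable $Y$ takes values in any
measurable space. The size variable $X$ is positive, with finite mean $\mu$.
\item[H2.] The sample size satisfies $1\le n<N$. With $f=n/N$,
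\[
p=p(Z):=fX/\mu\le b\le b_0\qquad\MP\text{-almost surely}.
\]
\item[H3.] Given the population, a set $s$ of $n$ units is drawn by a design $P$.
The target inclusion probabilities are $\pi_i=nX_i/\sum_{j=1}^NX_j$. On
populations with $\max_i\pi_i\ge1$, which are exponentially rare, the design is
arbitrary.
\end{itemize}

Put $\tau_i=\pi_i/(1-\pi_i)$. The following four designs will be called
\emph{standard}.
\begin{itemize}
\item Conditional Poisson sampling: $CP(s)\propto\prod_{i\in s}\tau_i$.
\item Rejective sampling $R$: the design of the same product form whose inclusion
probabilities are exactly the $\pi_i$ \cite{hajek,cdl}.
\item Sampford sampling: $Sa(s)\propto CP(s)\sum_{i\in s}(1-\pi_i)$. Its
inclusion probabilities are also exactly the $\pi_i$ \cite{sampford}.
\item Pareto sampling $Pa$ \cite{rosen}: the units with the $n$ smallest keys are
selected, the keys being independent with distribution functions
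$\tau_iy/(1+\tau_iy)$, $y>0$.
\end{itemize}
For a general design define
\[
\eta(P)=\min_{D\text{ standard}}\E\big[\|P-D\|\,I_{(\max_i\pi_i<1)}\big].
\]
This is zero for standard designs. The high entropy assumption of \cite{cd}, that
the Hellinger distance between $P$ and $R$ tends to zero, implies $\eta(P)\to0$.

We list the $n$ sampled values in uniformly random order and denote their law,
under both sources of randomness, by $S_P$. It is to be compared with $Q^n$,
where
\[
Q(dz)=(x/\mu)\,\MP(dz)
\]
is the size-biased law. The comparison involves the numbers
\[
m=\E_Q\,p,\qquad v=\Var_Q\,p,\qquad\gamma=1-m-v,\qquad\rho=\frac{v}{1-m}.
\]
Since $v\le m(b-m)$, elementary maximization over $m$ gives
\begin{equation}\label{rhob}
(1-b_0)^2\le\gamma\le1,\qquad \rho\le\big(1-\sqrt{1-b}\big)^2 .
\end{equation}

\begin{rem}
We need no lower bound on $X$ or on $f$, and no smoothness of $\MP$. This is what
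allows us to take for $\MP$ a discrete law built from the data. On the other
hand, H2 excludes take-all units. Our results apply to functions of the sampled
pairs $(y_i,x_i)$. These include all functionals of the H\'ajek estimator, but
not estimators that also use the population total of $X$.
\end{rem}

\section{Joint law of the sample: total variation results}\label{s3}

For a sample $(Z_1,\dots,Z_n)$ write $p_i=p(Z_i)$, and define
\begin{equation}\label{L}
V=\frac1{\sqrt n}\sum_{i=1}^n(p_i-m),\qquad
g(a)=e^{-a^2/(2\gamma)},\qquad L=\frac{g(V)}{\E_{Q^n}g(V)} .
\end{equation}
Jensen's inequality gives $\E_{Q^n}g(V)\ge e^{-v/(2\gamma)}\ge c$, so that
$L\le C$.

\begin{prop}\label{main}
Assume H1--H3.

\noindent{\rm Claim 1 (Representation)} We have
\[
\|S_P-L\,Q^n\|\le Cb/\sqrt n+\eta(P).
\]

\noindent{\rm Claim 2 (Optimality)} Let $X$ equal $1$ or $2$ with probabilities
$2/3$ and $1/3$, and let $b=3f/2$. Under Sampford sampling,
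$\|S_P-LQ^n\|\ge cb/\sqrt n$ whenever $b/\sqrt n\le c$.
\end{prop}

The representation keeps its form when only a part $\varphi(Z)$ of each
observation is recorded, for instance $Y$. Let $S_P^\varphi$ and $Q_\varphi$ be
the images of $S_P$ and $Q$ under a measurable map $\varphi$. Define $v_\varphi$,
$\gamma_\varphi$, $\rho_\varphi$, $V_\varphi$, $g_\varphi$ and $L_\varphi$ as
above, with $p$ replaced by $p_\varphi=\E_Q[p\mid\varphi(Z)]$. Finally let
\[
\Delta(\rho)=\|N(0,1-\rho)-N(0,1)\|
=2\big\{\Phi(t_\rho)-\Phi(t_\rho\sqrt{1-\rho})\big\},\qquad
t_\rho^2=-\frac{\log(1-\rho)}{\rho}.
\]
This function is increasing, and $\Delta(\rho)\sim\rho/\sqrt{2\pi e}$ as
$\rho\to0$.

\begin{prop}\label{dist}
Assume H1--H3. For every measurable $\varphi$, both
\[
\|S_P^\varphi-L_\varphi Q_\varphi^n\|\qquad\text{and}\qquad
\big|\,\|S_P^\varphi-Q_\varphi^n\|-\Delta(\rho_\varphi)\big|
\]
are at most $Cb/\sqrt n+\eta(P)$. In particular,
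$\|S_P-Q^n\|=\Delta(\rho)+O(b/\sqrt n)$ for standard designs.
\end{prop}

\begin{cor}\label{contig}
Under H1--H3, every event $A$ satisfies
\[
S_P(A)\le\frac{Q^n(A)}{\sqrt{1-\rho}}+\frac{Cb}{\sqrt n}+\eta(P).
\]
If $b/\sqrt n+\eta(P)\to0$, then $S_P$ and $Q^n$ are mutually contiguous.
\end{cor}

Hence every statement of consistency, rate of convergence or asymptotic linearity
that holds in probability for i.i.d.\ data from $Q$ also holds under the design.
The next corollary gives the exact order of the distance from independence, from
the fixed $n$ of \cite{pkr} up to a positive sampling fraction.

\begin{cor}\label{order}
Let $X$ have a fixed, bounded, nondegenerate law, and let $P$ be Sampford
sampling. For all large $N$ and all $n$ allowed by H2,
\[
\|S_P-Q^n\|\asymp(n/N)^2+\sqrt n/N,
\]
with constants that depend only on $b_0$ and on the law of $X$.
\end{cor}

\section{Two-phase resampling: theoretical properties}\label{s4}

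Fix a sample $z=(z_1,\dots,z_n)$, with $z_i=(y_i,x_i)$. The scheme of \cite{cd}
is the following.
\begin{itemize}
\item[Phase 1.] Draw $N$ labels independently from $\{1,\dots,n\}$, with
probabilities proportional to $1/\pi_i$, that is, to $1/x_i$. A pseudo-unit with
label $i$ carries the value $z_i$.
\item[Phase 2.] Select $n$ pseudo-units by a design $P^*$ whose target inclusion
probabilities are proportional to their $x$-values.
\end{itemize}
Let $S_z^*$ be the law of the selected labels $(I_1,\dots,I_n)$, listed in random
order. Let $\eta^*$ be the value of $\eta(P^*)$ when the population is generated
by Phase 1. In Efron's bootstrap the labels have law $\hat Q^n$, where $\hat Q$
is uniform on $\{1,\dots,n\}$. Define
\begin{equation}\label{phat}
\hat p_i=\frac{\pi_i}{N}\sum_{j=1}^n\frac1{\pi_j}
=\frac{x_i}{N}\sum_{j=1}^n\frac1{x_j},\qquad
\hat m=\frac1n\sum_{i=1}^n\hat p_i,\qquad
\hat v=\frac1n\sum_{i=1}^n(\hat p_i-\hat m)^2,
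\end{equation}
put $\hat\rho=\hat v/(1-\hat m)$, and let
\begin{equation}\label{accept}
G(I_1,\dots,I_n)=\exp\left\{-\frac{\big(\sum_{k=1}^n\hat p_{I_k}
-\sum_{i=1}^n\hat p_i\big)^2}{2n(1-\hat m-\hat v)}\right\},\qquad
\hat L=\frac{G}{\E_{\hat Q^n}G}.
\end{equation}

\begin{prop}\label{boot}
Let $z$ be any sample with $\max_i\hat p_i\le b\le b_0$.

\noindent{\rm Claim 1 (Main result)}
$\ \|S_z^*-\hat L\,\hat Q^n\|\le Cb/\sqrt n+\eta^*$.

\noindent{\rm Claim 2 (Distance from Efron's bootstrap)}
$\ \big|\,\|S_z^*-\hat Q^n\|-\Delta(\hat\rho)\big|\le Cb/\sqrt n+\eta^*$.
\end{prop}

Nothing is assumed here about the way $z$ was generated. Note also that the
choice among the four standard resampling designs changes no resampling
probability by more than $O(b/\sqrt n)$.

\begin{rem}
Remark 3 of \cite{cd} shows that a different i.i.d.\ bootstrap fails, namely
drawing $n$ values from the H\'ajek estimator and leaving them unweighted. In
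$\hat Q^n$ the units are drawn uniformly and keep their weights $1/x_i$.
\end{rem}

The same Gaussian factor appears in the sample and in the resample. As a result,
the validity of the two-phase scheme reduces to a question about i.i.d.\ data.
Let $\Theta_N$ be any function of the sample, possibly involving unknown
parameters. Let $\Theta_N^*$ be any function of the sample and the resample, with
values in the same space. Let $\mathcal A_N$ be a countable class of measurable
sets that contains the whole space. With $\bar X$ and $\bar X^*$ the unweighted
means of the sizes in the sample and in the resample, put
$U=\sqrt n(\bar X-\E_QX)$ and $U^*=\sqrt n(\bar X^*-\bar X)$. The errors of the
two bootstraps, each in its own model, are
\begin{align*}
e_{\rm iid}(z)&=\sup_{A\in\mathcal A_N,\ r\ge0}
\big|\hat Q^n\{\Theta_N^*\in A,\,|U^*|\le r\}-Q^n\{\Theta_N\in A,\,|U|\le r\}\big|,\\
e_{\rm des}(z)&=\sup_{A\in\mathcal A_N,\ r\ge0}
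\big|S_z^*\{\Theta_N^*\in A,\,|U^*|\le r\}-S_P\{\Theta_N\in A,\,|U|\le r\}\big|.
\end{align*}
Letting $r\to\infty$ shows that they dominate the usual bootstrap errors for
$\Theta_N$ alone.

\begin{prop}\label{transfer}
Assume H1--H3, with a law of $X$ that does not depend on $N$. Let $n\to\infty$,
$\eta(P)\to0$, and $\eta^*\to0$ in probability.

\noindent{\rm Claim 1 (Consistency)} $e_{\rm des}\to0$ in $S_P$-probability if
and only if $e_{\rm iid}\to0$ in $Q^n$-probability.

\noindent{\rm Claim 2 (Rates)} If $P$ and $P^*$ are standard, then
\[
\E_{S_P}\,e_{\rm des}\le C\Big\{\E_{Q^n}\,e_{\rm iid}
+\sqrt{\mu\,\E[X^{-1}]/n}\Big\}.
\]
\end{prop}

The statistic need not be differentiable, have a fixed dimension or possess a
limit law.

\section{Two-phase resampling: a rejection algorithm}\label{s5}

The law $\hat L\hat Q^n$ is simulated exactly as follows.
\begin{itemize}
\item[1.] Compute the quantities \eqref{phat}, once.
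\item[2.] Draw $I_1,\dots,I_n$ independently and uniformly from $\{1,\dots,n\}$.
\item[3.] Accept the draw with the probability $G$ in \eqref{accept}. If it is
rejected, return to step 2.
\item[4.] Evaluate the statistic on $(y_{I_k},x_{I_k})$, $k=1,\dots,n$.
\end{itemize}
By \eqref{lind} below, the mean number of draws is
$(1-\hat\rho)^{-1/2}+O(b/\sqrt n)$. A resample therefore costs $O(n)$ operations
on average, whatever $N$ is, and no $\pi$ps routine is needed.

Table \ref{tab} shows the worst cases allowed by \eqref{rhob}. The figures omit
the term $Cb/\sqrt n$, whose constant we have not computed.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Bound $b$ on the inclusion probabilities & $0.1$ & $0.2$ & $0.5$ & $0.75$\\
\hline
$\rho$ & $0.0027$ & $0.0112$ & $0.0858$ & $0.2500$\\
Distance $\Delta(\rho)$ from Efron's bootstrap & $0.0007$ & $0.0028$ & $0.0218$ & $0.0696$\\
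Mean number of draws & $1.002$ & $1.006$ & $1.046$ & $1.155$\\
\hline
\end{tabular}
\caption{Upper bounds as $n\to\infty$.}\label{tab}
\end{table}

As an example, the study of conditional independence in \cite{cd} uses sizes
$1,2,3,4$ with probabilities $0.4,0.3,0.2,0.1$. This gives $\rho=0.003$ for
$f=1/10$ and $\rho=0.05$ for $f=1/3$. The limiting distances from Efron's
bootstrap are about $0.0007$ and $0.012$.

\section{Applications}\label{s6}

In this section H1--H3 hold, the law of $X$ is fixed, the designs are standard,
and $n/N$ tends to a positive limit, still denoted by $f$.

\subsection{Independence of the sampled responses}

The sample likelihood of \cite{pkr} treats the sampled $y$-values as i.i.d.\ from
$Q_Y$. Let $\MP$ be fixed and take $\varphi(Z)=Y$. Then
$p_\varphi=(f/\mu)\,\E[X^2\mid Y]/\E[X\mid Y]$. By Proposition \ref{dist}, the
i.i.d.\ model is asymptotically exact in total variation if and only if
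\[
\E[X^2\mid Y]\,/\,\E[X\mid Y]\quad\text{is almost surely constant}.
\]
This differs from the absence of selection bias, which means that $\E[X\mid Y]$
is constant. For instance, let $Y$ be a fair coin, with $X=2$ if $Y=0$ and $X$
uniform on $\{1,3\}$ if $Y=1$. Then $Q_Y$ is the superpopulation law of $Y$, but
the law of the sampled responses stays at a positive distance from $Q_Y^n$.

\subsection{Level and power of tests}

Take any test that has asymptotic level $\alpha$ for i.i.d.\ data from $Q$. By
Corollary \ref{contig}, its asymptotic level under the design is at most
$\alpha/\sqrt{1-\rho}$. If $\alpha=0.05$ and $b\le1/2$, this is below $0.053$.

Now let $\MP$ be fixed, and suppose that under $Q^n$
\[
\sqrt n(\hat\theta-\theta)=n^{-1/2}\sum_{i=1}^n\mu\,\psi(Z_i)/X_i+o_p(1),
\qquad\E\psi=0,\quad\E[\psi^2/X]<\infty ,
\]
as is the case for smooth functionals of the H\'ajek estimator. The left side and
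$V$ are jointly asymptotically normal under $Q^n$. Weighting the limit by $g(V)$
multiplies the variance of $V$ by $1-\rho$ and preserves the conditional law
given $V$. Under the design, the limit is therefore centred normal with variance
\begin{equation}\label{var}
\mu\,\E\Big[\frac{\psi^2}{X}\Big]-\frac{f^2\,\Cov(\psi,X)^2}{\mu^2-f\,\E X^2}.
\end{equation}
For $\psi=I_{(Y\le y)}-F(y)$ this agrees with Proposition 1 of \cite{cd}, if the
last $-1$ in their kernel $C_1$ is read outside the inner parentheses. The
simulations in \cite{cd} suggested that asymptotic power does not depend on $f$.
Formula \eqref{var} shows in what sense this holds: the variance decreases
strictly with $f$ unless $\Cov(\psi,X)=0$, but only at order $f^2$.

\subsection{Simultaneous confidence intervals}

Proposition \ref{transfer} reaches statistics that have no weak limit. Let
$Y\in\mathbb R^d$ have uniformly bounded coordinates whose variances are bounded
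away from zero, with $\log^7(dn)=o(n)$. Let $X$ be nondegenerate and bounded away
from zero. Let $\hat\theta$ be the H\'ajek estimator of $\theta=\E Y$, and put
\[
\Theta_N=\frac1{\sqrt n}\sum_i\frac{Y_i-\theta}{X_i}
=\frac{\sum_iX_i^{-1}}{\sqrt n}(\hat\theta-\theta),\qquad
\Theta_N^*=\frac1{\sqrt n}\sum_k\frac{Y_{I_k}-\hat\theta}{X_{I_k}} .
\]
Under $Q^n$, the vector $(\Theta_N,U)$ is a normalized sum of centred i.i.d.\
vectors whose coordinates are bounded and have variances bounded below. For such
a sum, with $\log^7(dn)=o(n)$, it is proved in \cite{cck} that its law and, in
probability, its Efron bootstrap law are within $o(1)$ of the same Gaussian law,
uniformly over rectangles. By Nazarov's inequality, also stated there, moving the
faces of a rectangle by $t$ changes its Gaussian probability by at most a
constant times $t\sqrt{\log 2d}$.

The vector $\Theta_N^*$ differs from the centred bootstrap sum by
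\[
(\hat\theta-\theta)\,n^{-1/2}\Big(\sum_kX_{I_k}^{-1}-\sum_iX_i^{-1}\Big).
\]
By Hoeffding's inequality its maximum norm is $O_p(\sqrt{\log(2d)/n})$, which is
negligible. So $e_{\rm iid}\to0$ for the class of rectangles with rational or
infinite endpoints, and hence $e_{\rm des}\to0$. The two-phase scheme and the
algorithm of Section \ref{s5} thus give asymptotically exact simultaneous
intervals for the $d$ means.

\section{Appendix}

Fix $\delta\in(0,1/10)$, depending only on $b_0$, so small that
$b_0/(1-2\delta)<1$ and that the requirements in the proof of Lemma \ref{fourier}
are met. Put $\beta=b/(1-2\delta)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that
equals $1$ on $[-\delta,\delta]$ and vanishes outside $(-2\delta,2\delta)$.

Let $T=\sum_{i=1}^Np(Z_i)$, so that $\pi_i=np(Z_i)/T$. If $|T-n|\le2\delta n$,
then all $\pi_i\le\beta$. Since $\E T=n$ and $\Var T\le nb$, Bernstein's
inequality gives
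\begin{equation}\label{eps}
\varepsilon:=\MP\{|T-n|>\delta n\}\le2e^{-\delta^2n/(3b)}\le C(b/n)^2 .
\end{equation}

We write $\|\cdot\|_k$ for the norm of $L^k(Q^n)$. Two elementary facts will be
used several times. First, let $h_1=\lambda h_2+r$ with $\lambda$ constant,
$0\le h_2\le1$ and $\E h_1,\E h_2\ge c$. Then
\begin{equation}\label{norm}
\Big\|\frac{h_1}{\E h_1}-\frac{h_2}{\E h_2}\Big\|_k
=\frac1{\E h_1}\Big\|r-\frac{h_2\,\E r}{\E h_2}\Big\|_k\le C\|r\|_k ,
\end{equation}
and the same holds on any probability space. Second, let $\Sigma$ be a sum of $n$
independent centred variables bounded by $b/\sqrt n$, with total variance $w$.
Since $g'''$ is bounded, Lindeberg's replacement argument gives, uniformly in
$a$,
\begin{equation}\label{lind}
\E g(a+\Sigma)=\sqrt{\frac{\gamma}{\gamma+w}}\;e^{-a^2/(2(\gamma+w))}+O(b/\sqrt n).
\end{equation}

The first two lemmas concern a fixed population.

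\begin{Lemma}\label{size}
For $\bpi\in[0,\beta]^N$ with $\sum_i\pi_i=n$, let $q(\bpi)$ be the probability
that independent Bernoulli$(\pi_i)$ variables have sum $n$. Then
$c\le\sqrt n\,q(\bpi)\le C$. For two such vectors,
\[
|q(\bpi)-q(\bpi')|\le Cb\,n^{-3/2}\sum_i|\pi_i-\pi_i'| .
\]
\end{Lemma}

\begin{proof}[\textbf{Proof}]
If the mean of a sum of independent Bernoulli variables is an integer, it is the
mode \cite{darroch}. By Chebyshev's inequality, mass at least $3/4$ lies on at
most $5\sqrt n$ integers. This gives the lower bound. With $w=e^{\ii t}-1$,
\[
q(\bpi)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\ii nt}\prod_j(1+\pi_jw)\,dt .
\]
We have $|1+\pi_jw|^2=1-2\pi_j(1-\pi_j)(1-\cos t)$. Hence the product has modulus
at most $e^{-cnt^2}$, even if one factor is omitted. This gives the upper bound.
Next,
\[
\frac{\partial}{\partial\pi_i}\prod_j(1+\pi_jw)
=w\prod_j(1+\pi_jw)-\pi_iw^2\prod_{j\ne i}(1+\pi_jw).
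\]
So $\partial q/\partial\pi_i$ is a quantity free of $i$ plus $O(bn^{-3/2})$.
Integrate along the segment from $\bpi$ to $\bpi'$. The first part cancels,
because $\sum_i(\pi_i-\pi_i')=0$.
\end{proof}

The closeness of the standard designs is known; see \cite{berger,btl}. The
integral formula for Pareto sampling used below appears in \cite{btl}. We need a
version that is explicit in $b$.

\begin{Lemma}\label{designs}
If all $\pi_i\le\beta$, then $\E_{CP}(P/CP-1)^2\le Cb^2/n$ for $P=Sa$ and $P=Pa$.
Moreover $\|Sa-R\|\le Cb/\sqrt n$.
\end{Lemma}

\begin{proof}[\textbf{Proof}]
We first show that both designs have the form
\begin{equation}\label{form}
P(s)\propto CP(s)\sum_{k\in s}(1-a_k),\qquad
0\le a_k\le\bar a:=\frac{\beta}{1-\beta+\beta^2}<1 .
\end{equation}
For $Sa$ take $a_k=\pi_k$. For $Pa$, integration over the largest selected key
gives
\[
Pa(s)=\prod_{i\in s}\tau_i\,\sum_{k\in s}\int_0^\infty
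\frac{y^{n-1}}{\prod_{j=1}^N(1+\tau_jy)}\,\frac{dy}{1+\tau_ky}.
\]
Let $\Upsilon$ have density proportional to $y^{n-1}/\prod_j(1+\tau_jy)$. Then
$Pa$ has the form \eqref{form} with
$a_k=\E[\pi_k\Upsilon/(1-\pi_k+\pi_k\Upsilon)]$. The function
$y^n/\prod_j(1+\tau_jy)$ vanishes at $0$ and at $\infty$, and integrating its
derivative gives $\sum_ka_k=n$. Put $\Upsilon'=\Upsilon/(1+\beta\Upsilon)$. Since
$a_k\ge\pi_k\E\Upsilon'$, we get $\E\Upsilon'\le1$. By monotonicity in $\pi_k$
and Jensen's inequality,
\[
a_k\le\E\frac{\beta\Upsilon}{1-\beta+\beta\Upsilon}
=\E\frac{\beta\Upsilon'}{1-\beta+\beta^2\Upsilon'}\le\bar a .
\]

The inclusion indicators of $CP$ are negatively correlated \cite{cdl}, so
$\Var_{CP}\sum_{k\in s}a_k\le n\bar a^2$. Therefore
\[
\E_{CP}(P/CP-1)^2\le\frac{\bar a^2}{n(1-\bar a)^2}=\frac{\beta^2}{n(1-\beta)^4}.
\]
Finally, $\log(R/CP)$ is affine in the inclusion indicators, so it has the same
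mean under $Sa$ and under $R$. For Kullback--Leibler divergences this gives
\[
KL(Sa,R)=KL(Sa,CP)-KL(R,CP)\le\E_{CP}(Sa/CP-1)^2 .
\]
Pinsker's inequality completes the proof.
\end{proof}

The main step is to integrate out the $M=N-n$ unsampled units. Let
\[
Q'(dz)=\frac{1-p(z)}{1-f}\,\MP(dz),\qquad o=\frac{p}{1-p},\qquad
\alpha=\frac nM=\frac f{1-f}.
\]
Both $o$ and $\alpha$ are at most $b_0/(1-b_0)$. Denote by $\E'$ the expectation
over i.i.d.\ values $Z_{n+1},\dots,Z_N$ with law $Q'$. For bounded $\psi$,
\begin{equation}\label{ident}
\E'[o\,\psi]=\alpha\,\E_Q\psi .
\end{equation}
Put $W=n^{-1/2}\{\sum_{j>n}p_j-n(1-m)\}$ and $\lambda=(1+u/\sqrt n)^{-1}$, and
define
\[
\Lambda(u)=\lambda^n\prod_{j>n}\{1+(1-\lambda)o_j\},\qquad
h(a)=\E'\Big[\chi\Big(\frac{a+W}{\sqrt n}\Big)\Lambda(a+W)\Big],
\]
the integrand being zero where $\chi$ vanishes. The function $h$ is smooth and
has compact support.

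\begin{Lemma}\label{fourier}
Let $h_0=\sqrt{(1-f)/\gamma}\;g$. Then
$\sup|h-h_0|+\sup|h'-h_0'|\le C/\sqrt n$.
\end{Lemma}

\begin{proof}[\textbf{Proof}]
For real $\xi$, the substitution $u=a+W$ gives
\[
\hat h(\xi):=\int e^{\ii\xi a}h(a)\,da
=\int e^{\ii\xi u}\chi(u/\sqrt n)A(u,\xi)\,du,
\]
where
\[
A(u,\xi)=\E'[\Lambda(u)e^{-\ii\xi W}]
=\lambda^ne^{\ii\xi\sqrt n(1-m)}
\Big(\E'\big[\{1+(1-\lambda)o\}e^{-\ii\xi p/\sqrt n}\big]\Big)^M .
\]
The law of $p$ may be lattice, so $A$ need not decay in $\xi$. The decay of
$\hat h$ will come from the analyticity of $A$ in $u$ on the rectangle
\[
\mathcal D=\{u=u_1+\ii u_2:\ |u_1|\le3\delta\sqrt n,\ |u_2|\le\delta\}.
\]
Write $\zeta=u/\sqrt n$ and $t=\xi/\sqrt n$. Then $1-\lambda=\zeta/(1+\zeta)$,
and $|\zeta|\le4\delta$ on $\mathcal D$.

\emph{Step 1: local expansion.} By \eqref{ident}, the expectation raised to the
power $M$ equals $1+\alpha k$, where
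\[
k=\E_Q\Big[(1-p)\frac{e^{-\ii tp}-1}{p}+\frac{\zeta}{1+\zeta}e^{-\ii tp}\Big].
\]
For complex $|\zeta|,|t|\le2\delta$, the function $k$ is analytic and
$O(|\zeta|+|t|)$. For small $\delta$ we thus have $|\alpha k|\le1/2$ on this
polydisc. There $A=e^{n\Psi}$, where
\[
\Psi=-\log(1+\zeta)+\ii t(1-m)+\alpha^{-1}\log(1+\alpha k)
\]
is analytic and bounded by $C$. Up to terms of third order,
\[
k=\zeta-\ii t(1-m)-\zeta^2-\ii m\zeta t-\tfrac12t^2\,\E_Q[p(1-p)].
\]
Hence, for $|\zeta|,|t|\le\delta$, Cauchy's estimates give
\begin{equation}\label{taylor}
\Psi=-\tfrac12(1+\alpha)\zeta^2-\ii\kappa\zeta t-\tfrac12\sigma^2t^2
+O\big((|\zeta|+|t|)^3\big),
\end{equation}
where, using \eqref{ident} again,
\[
\kappa=m-\alpha(1-m)=\frac{\Cov_{Q'}(o,p)}{\alpha},\qquad
\sigma^2=\E_Q[p(1-p)]-\alpha(1-m)^2=\frac{\Var_{Q'}p}{\alpha}.
\]
The Cauchy--Schwarz inequality gives $\kappa^2\le\sigma^2\E_Qo\le C\sigma^2$. Put
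\[
A_0(u,\xi)=\exp\{-\tfrac12(1+\alpha)u^2-\ii\kappa u\xi-\tfrac12\sigma^2\xi^2\}.
\]

\emph{Step 2: bounds uniform in $\xi$.} Since
$|\kappa\xi|-\sigma^2\xi^2/2\le C$, we have $|A_0|\le Ce^{-u_1^2/2}$ on the whole
strip $|u_2|\le\delta$.

To bound $A$, use $|1+w|\le1+\re w+(\im w)^2$, valid for $|w|\le1/2$. For small
$\delta$ it applies on $\mathcal D$ to $w=(1-\lambda)o$. Since $M\E'o=n$ and
$M\E'o^2\le Cn$,
\[
|A|\le\exp\{n\re(\log\lambda+1-\lambda)+Cn(\im\lambda)^2\}.
\]
Here $n(\im\lambda)^2=u_2^2/|1+\zeta|^4\le C$, and
$\log\lambda+1-\lambda=-\zeta^2/2+O(|\zeta|^3)$ with an absolute constant. For
small $\delta$ it follows that $|A|\le Ce^{-u_1^2/4}$ on $\mathcal D$.

\emph{Step 3: comparison.} For $u\in\mathcal D$ and real $\xi$,
\[
|A-A_0|\le C\,\frac{(|u|+|\xi|)^3}{\sqrt n}\,e^{-u_1^2/4}.
\]
If $|u|+|\xi|\le\delta n^{1/6}$, this follows from \eqref{taylor}. Otherwise the
fraction is at least $\delta^3$, and it follows from Step 2. For real $u$ with
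$|u|\le2\delta\sqrt n$, the disc of radius $\delta$ about $u$ lies in
$\mathcal D$. Cauchy's estimates then give
\[
|\partial_u^j(A-A_0)|\le Cn^{-1/2}(1+|\xi|)^3e^{-u^2/6},\qquad0\le j\le6 .
\]
In the same way, $|\partial_u^jA_0|\le Ce^{-u^2/3}\le Cn^{-1/2}e^{-u^2/6}$ for
real $|u|\ge\delta\sqrt n$. Write $\chi A-A_0=\chi(A-A_0)-(1-\chi)A_0$, with
$\chi$ evaluated at $u/\sqrt n$. This function and its first six derivatives in
$u$ have $L^1(du)$ norm at most $Cn^{-1/2}(1+|\xi|)^3$. Integrating by parts six
times when $|\xi|>1$, we obtain
\begin{equation}\label{ft}
\Big|\hat h(\xi)-\int e^{\ii\xi u}A_0(u,\xi)\,du\Big|
\le\frac{C}{\sqrt n\,(1+|\xi|)^{3}} .
\end{equation}

\emph{Step 4: inversion.} Since $1-\kappa=(1+\alpha)(1-m)$,
\[
\frac{(1-\kappa)^2}{1+\alpha}+\sigma^2=(1-m)^2+\E_Q[p(1-p)]=\gamma .
\]
So the integral in \eqref{ft} equals $\sqrt{2\pi(1-f)}\,e^{-\gamma\xi^2/2}$,
which is the Fourier transform of $h_0$. The right side of \eqref{ft} remains
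integrable after multiplication by $|\xi|$. Fourier inversion gives both bounds.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{main}, Claim 1}]
We may assume that $b/\sqrt n$ is smaller than a suitable constant, so that
$\varepsilon\le1/2$. Put $\chi_T=\chi(T/n-1)$, $q=q(\bpi)$ and
$\bar q=\E[\chi_Tq]$. By Lemma \ref{size}, $\bar q$ is of exact order $n^{-1/2}$,
and so is $q$ on $\{\chi_T>0\}$.

\emph{Step 1: an auxiliary law.} Under a law $\mathbb A$, let the population have
density $\chi_Tq/\bar q$ with respect to $\MP^N$, and let the sample be drawn by
$CP$. The joint density of the population and of a set $s$ of size $n$ is then
\[
\bar q^{\,-1}\chi_T\prod_{i\in s}\pi_i\prod_{j\notin s}(1-\pi_j).
\]
By symmetry it is enough to consider $s=\{1,\dots,n\}$. Then $T=n+\sqrt n\,u$
with $u=V+W$. Moreover
\[
\pi_i\,\MP(dz_i)=\lambda f\,Q(dz_i),\qquad
(1-\pi_j)\,\MP(dz_j)=(1-f)\{1+(1-\lambda)o_j\}\,Q'(dz_j).
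\]
So under $\mathbb A$ the sampled values have density $H=Bh(V)/\bar q$ with
respect to $Q^n$, where $B=\binom Nnf^n(1-f)^M$. Lemma \ref{size}, applied to the
constant vector $(f,\dots,f)$, gives $B\le C/\sqrt n$. Hence
$\E_{Q^n}h(V)=\bar q/B\ge c$, and $H\le C$ by Lemma \ref{fourier}.

The function $h-h(0)g$ vanishes at $0$. By Lemma \ref{fourier} its derivative is
$O(n^{-1/2})$. Therefore $|h(V)-h(0)g(V)|\le C|V|/\sqrt n$. Since $\|V\|_2\le b$,
\eqref{norm} yields
\begin{equation}\label{HL}
\|H-L\|_2\le Cb/\sqrt n .
\end{equation}

\emph{Step 2: $q$ is nearly constant.} Consider the vectors
$(p_1,\dots,p_N)\in[0,b]^N$ with $|T-n|\le2\delta n$. On this set the map to
$\bpi$ is $3$-Lipschitz in the $\ell^1$ norm. By Lemma \ref{size}, $q$ is
$Cbn^{-3/2}$-Lipschitz there. Extend it to a function
$\tilde q:[0,b]^N\to[0,1]$ with the same Lipschitz constant. The Efron--Stein
inequality gives
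\[
\Var\tilde q\le Cb^2n^{-3}\,N\Var_{\MP}p\le Cb^3/n^2 .
\]
Also $|\E\tilde q-\bar q|=\E[(1-\chi_T)\tilde q]\le\varepsilon$. Consequently
\begin{equation}\label{qconst}
\E_{\mathbb A}\Big(\frac{\bar q}{q}-1\Big)^2
=\E\,\frac{\chi_T(q-\bar q)^2}{q\,\bar q}
\le Cn(\Var\tilde q+\varepsilon^2)\le\frac{Cb^2}{n}.
\end{equation}

\emph{Step 3: the true law.} Let $P$ be $CP$, $Sa$ or $Pa$. Split the joint law
of population and sample by means of the weights $\chi_T$ and $1-\chi_T$. The
second part has mass at most $\varepsilon$. The first has density
$J=(\bar q/q)\,P(s)/CP(s)$ with respect to $\mathbb A$. By \eqref{qconst}, Lemma
\ref{designs} and the bound $\bar q/q\le C$, we have
$\E_{\mathbb A}(J-1)^2\le Cb^2/n$.

Under the first part, the sampled values have density $H\bar J$ with respect to
$Q^n$, where $\bar J$ is the $\mathbb A$-conditional mean of $J$ given those
values. Since $H\le C$,
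\[
\|H\bar J-H\|_2^2\le C\,\E_{\mathbb A}(\bar J-1)^2\le Cb^2/n .
\]
Together with \eqref{HL}, this proves that
\begin{equation}\label{decomp}
S_P=(L+r)\,Q^n+\nu,\qquad\|r\|_2\le Cb/\sqrt n,
\end{equation}
where $\nu$ is a positive measure of mass at most $\varepsilon$. Claim 1 follows
for these three designs.

For any two designs, $\|S_P-S_D\|\le\E\|P-D\|$. With Lemma \ref{designs} and
\eqref{eps}, this gives the claim for $R$, and then for every $P$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{main}, Claim 2}]
We prove a more general statement. Let $P=Sa$, and let $L_0$ be a probability
density with respect to $Q^n$. Suppose that, for some $K\ge1$,
\begin{equation}\label{cond}
\E_{Q^n}[L_0V]=0,\qquad\|L-L_0\|_2\le Kb/\sqrt n,\qquad v\ge b^2/K .
\end{equation}
Then $\|S_P-L_0Q^n\|\ge cb/\sqrt n$ whenever $b/\sqrt n\le c$. In this proof the
constants also depend on $K$.

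Let $T'$ be the sum of $p$ over $N-1$ population units, and let $p=p(Z)$ with
$Z\sim Q$ independent of $T'$. Since $(p-m)/(m+T')$ has mean zero,
\[
\E\sum_{i=1}^N\pi_i(p_i-m)=n^2\,\E\frac{p-m}{p+T'}
=-n^2\,\E\frac{(p-m)^2}{(p+T')(m+T')}\le-\frac{n^2v}{(b+n)^2}\le-\frac v4 ,
\]
by Jensen's inequality. Sampford's inclusion probabilities are the $\pi_i$
outside an event of probability at most $\varepsilon$. Hence
$\E_{S_P}V\le-v/(4\sqrt n)+2\sqrt n\,b\,\varepsilon$.

Put $r_0=r+L-L_0$, with $r$ from \eqref{decomp}. Then $\|r_0\|_2\le Cb/\sqrt n$.
Since $|V|\le b\sqrt n$, for small $b/\sqrt n$ we get from \eqref{eps}
\[
|\E_{Q^n}[r_0V]|\ge\frac{v}{4\sqrt n}-3\sqrt n\,b\,\varepsilon\ge\frac{cb^2}{\sqrt n}.
\]
By H\"older's inequality the left side is at most
$\|r_0\|_1^{1/2}\|r_0\|_2^{1/2}\|V\|_4$, and $\|V\|_4\le2b$. Thus
$\|r_0\|_1\ge cb/\sqrt n$. The statement follows, because
$\|S_P-L_0Q^n\|\ge(\|r_0\|_1-\varepsilon)/2$.

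In Claim 2, $p$ is uniform on $\{b/2,b\}$ under $Q$. So $V$ is symmetric,
$v=b^2/16$, and \eqref{cond} holds with $L_0=L$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{dist}}]
Let $\mathcal F$ be generated by $\varphi(Z_1),\dots,\varphi(Z_n)$. The image of
$LQ^n$ has density $\E_{Q^n}[L\mid\mathcal F]$. Given $\mathcal F$, the
difference $V-V_\varphi$ is a sum of independent centred variables bounded by
$b/\sqrt n$. Its conditional variance has mean $v-v_\varphi$ and standard
deviation at most $b^2/\sqrt n$. The main term of \eqref{lind} is Lipschitz in
$w$, uniformly in $a$, and $\gamma+v-v_\varphi=\gamma_\varphi$. Therefore
\[
\big\|\E_{Q^n}[g(V)\mid\mathcal F]
-\sqrt{\gamma/\gamma_\varphi}\;g_\varphi(V_\varphi)\big\|_1\le Cb/\sqrt n .
\]
The first assertion now follows from \eqref{norm} and Proposition \ref{main}.

For the second, note that
$\|L_\varphi Q_\varphi^n-Q_\varphi^n\|=\frac12\|L_\varphi-1\|_1$. This vanishes
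if $v_\varphi=0$. Otherwise, by the mean central limit theorem \cite{goldstein},
the Wasserstein distance between $V_\varphi$ and $N(0,v_\varphi)$ is at most
\[
\frac{\E_Q|p_\varphi-m|^3}{v_\varphi\sqrt n}\le\frac b{\sqrt n}.
\]
The function $g_\varphi$ is $C$-Lipschitz. At a cost of $O(b/\sqrt n)$, we may
thus replace $V_\varphi$ by $\sqrt{v_\varphi}\,\Gamma$, with $\Gamma$ standard
normal, first in the normalizing constant and then in the norm. Since
$v_\varphi/\gamma_\varphi=\rho_\varphi/(1-\rho_\varphi)$, the density $L_\varphi$
becomes
\[
(1-\rho_\varphi)^{-1/2}\exp\Big\{-\frac{\rho_\varphi\Gamma^2}{2(1-\rho_\varphi)}\Big\}.
\]
This is the likelihood ratio of $N(0,1-\rho_\varphi)$ to $N(0,1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollaries \ref{contig} and \ref{order}}]
By \eqref{lind}, $\E_{Q^n}g(V)=\sqrt{1-\rho}+O(b/\sqrt n)$. Hence
$L\le(1-\rho)^{-1/2}+Cb/\sqrt n$. This gives the inequality of Corollary
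\ref{contig} and one direction of contiguity. For the other, $L\ge g(V)$ and
Chebyshev's inequality give $Q^n(A)\le(LQ^n)(A)/g(K)+K^{-2}$ for every $K>0$.

In Corollary \ref{order}, take $b=f\operatorname{ess\,sup}X/\mu$. Then
$b\asymp f$ and $\Delta(\rho)\asymp v\asymp b^2$. Also
$b/\sqrt n\asymp\sqrt n/N$, which is small for large $N$. Proposition \ref{dist}
gives the upper bound. It also gives the lower bound when $b\sqrt n$ exceeds a
large constant $K_0$. If $b\sqrt n\le K_0$, then by \eqref{norm}
\[
\|L-1\|_2\le C\|V^2\|_2\le Cb^2\le CK_0\,b/\sqrt n .
\]
So \eqref{cond} holds with $L_0=1$, and the lower bound follows in this case too.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{boot}}]
Phase 1 generates an i.i.d.\ population from the law that gives mass
$x_i^{-1}/\sum_jx_j^{-1}$ to the pair $(i,x_i)$. Its mean size is
$n/\sum_jx_j^{-1}$. Hence its function $p$ takes the value $\hat p_i$ at label
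$i$, and its size-biased version is $\hat Q$. Apply Propositions \ref{main} and
\ref{dist} to this law, with the label in the role of $Y$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{transfer}}]
By Corollary \ref{contig}, convergence in probability means the same under $S_P$
and under $Q^n$. Write $\E^*$ for expectation under $\hat Q^n$.

\emph{Step 1: a common weight.} Let $\bar m$ and $\bar v$ be the empirical mean
and variance of $p_1,\dots,p_n$. Let $\omega=n^{-1}\sum_i\mu/X_i$, so that
$\hat p_i=\omega p_i$. Since $\E_Q[\mu/X]=1$, we have $\|\omega-1\|_1\to0$, and
also $\|\omega-1\|_1\le\sqrt{\mu\E[X^{-1}]/n}$.

We have $g(V)=w(U)$ with $w(u)=e^{-\ell u^2/2}$, and $G=e^{-\hat\ell U^{*2}/2}$,
where
\[
\ell=\frac{f^2}{\mu^2\gamma},\qquad
\hat\ell=\frac{\omega^2f^2}{\mu^2(1-\omega\bar m-\omega^2\bar v)} .
\]
Put $a=\E_{Q^n}w(U)$ and $a^*=\E^*w(U^*)$. Both are at least $c$, by Jensen's
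inequality.

Suppose that $|\omega-1|\le(1-b_0)/2$. Then Proposition \ref{boot} applies with
$(1+b_0)/2$ in place of $b_0$. Moreover $|G-w(U^*)|\le|\log(\hat\ell/\ell)|$. By
\eqref{norm},
\[
\Xi:=\Big\|S_z^*-\frac{w(U^*)}{a^*}\,\hat Q^n\Big\|
\le C\big(n^{-1/2}+|\omega-1|+|\bar m-m|+|\bar v-v|\big)+\eta^* .
\]
For the other values of $\omega$ this bound is trivial, if $C$ is large. Thus
\begin{equation}\label{Xi}
\|\Xi\|_1\le C\big(n^{-1/2}+\|\omega-1\|_1\big)+\|\eta^*\|_1\to0 .
\end{equation}
Define
\[
e_w=\sup_{A,r}\big|\E^*[w(U^*);\,\Theta_N^*\in A,\,|U^*|\le r]
-\E_{Q^n}[w(U);\,\Theta_N\in A,\,|U|\le r]\big| .
\]

\emph{Step 2: from the i.i.d.\ model to the design.} The function
$w(u)I_{(|u|\le r)}$ is a mixture of indicators of symmetric closed intervals.
Hence $e_w\le e_{\rm iid}$. Taking for $A$ the whole space gives also
$|a^*-a|\le e_{\rm iid}$. It follows that
\[
e_{\rm des}\le Ce_{\rm iid}+\Xi+\|S_P-LQ^n\| .
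\]
Since $L\le C$ and $0\le e_{\rm des}\le1$, we also have
$\E_{S_P}e_{\rm des}\le C\,\E_{Q^n}e_{\rm des}+\|S_P-LQ^n\|$. Combine these
bounds with \eqref{Xi} and Proposition \ref{main}, and note that
$\mu\E[X^{-1}]\ge1$. This proves Claim 2 and the sufficiency in Claim 1.

\emph{Step 3: the converse.} Let $e_{\rm des}\to0$ in probability. By
\eqref{lind},
\[
a^*-a=(1+\bar v/\gamma)^{-1/2}-(1+v/\gamma)^{-1/2}+O(n^{-1/2})\to0
\]
in probability. With \eqref{Xi} and Proposition \ref{main}, this gives $e_w\to0$
in probability. Now
\[
I_{(|u|\le r)}=w(u)\Big\{\frac{I_{(|u|\le r)}}{w(r)}
-\int_0^rI_{(|u|\le t)}\,d\big(1/w(t)\big)\Big\}.
\]
So the supremum defining $e_{\rm iid}$, restricted to $r\le K$, is at most
$2e_w/w(K)$. The fixed law of $X$ is bounded, by $x_0$ say, and Chebyshev's
inequality gives
\[
e_{\rm iid}\le2e_w/w(K)+2x_0^2/K^2 .
\]
The coefficient $\ell$ is bounded in $N$. Let $N\to\infty$, and then
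$K\to\infty$.
\end{proof}

\end{document}
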